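\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\side}{side}

\title{Sharp Approximation of Semiconcave Functions\\
by Minima of Functions with Bounded Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kunisch and V\'asquez-Varas proved that an $L$-Lipschitz, $C$-semiconcave function on a bounded convex set $\Omega\subset\R^d$ can be approximated in $C(\overline\Omega)$ and $W^{1,p}(\Omega)$ by smoothed minima of $n$ functions of class $C^2$. We determine how the error depends jointly on $n$ and on a bound $M\ge C$ for the Hessians of these functions. The uniform error is at most of order $L^2M^{-1}n^{-2/d}$, with an absolute constant and on every convex domain, bounded or not. Once $n$ exceeds a fixed power of $M/C$, the $L^p$ error of the gradients is at most of order $L\,|C\Omega+B_L|^{1/p}M^{-d/p}n^{-\gamma(p)}$, where $\gamma(p)=\min\{1/d,\,2/((d-1)p)\}$. The semiconcavity constant is preserved exactly. An example shows that both estimates are optimal in all parameters whenever $\Omega$ contains a ball of radius $L/M$.
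\end{abstract}

\section{Introduction}

The subject of this paper is the cost of approximating a semiconcave function by a minimum of finitely many smooth functions. Given an open convex set $\Omega\subset\R^d$, we call $v:\Omega\to\R$ $C$-semiconcave if $v-\frac C2|\cdot|^2$ is concave. Value functions of many optimal control problems have this property \cite{CS}. Feedback laws are computed from their gradients, so an approximation should be accurate at the level of gradients and should itself be semiconcave.

Kunisch and V\'asquez-Varas \cite{KV} proposed approximations of the form
\[
w=\psi_{n,\varepsilon}(\phi_1,\dots,\phi_n),
\]
where $\psi_{n,\varepsilon}$ is a smoothed minimum and the \emph{components} $\phi_i$ come from parametrized families that are dense in $C^2(\overline\Omega)$. Their main result \cite[Theorem 4.2]{KV} concerns an $L$-Lipschitz, $C$-semiconcave $v$ on a bounded $\Omega$. For $p<\infty$ and $\delta>0$ it provides such a $w$ which is $\delta$-close to $v$ in $C(\overline\Omega)$ and $W^{1,p}(\Omega)$, is $(L+\delta)$-Lipschitz, and is $(C+\delta)$-semiconcave. No bound on $n$ is given. Any meaningful bound has to involve the curvature of the components, since one component suffices if its Hessian may be arbitrarily large.

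We prove a sharp version of this theorem in terms of $n$ and a bound $M\ge C$ on the Hessians of the components. For $d\ge2$ set
\begin{equation}\label{eq:gammaV}
\gamma(p)=\min\Big\{\frac1d,\frac{2}{(d-1)p}\Big\},\qquad V=\frac{|C\Omega+B_L|}{M^d}.
\end{equation}
Theorem \ref{theo:main} gives a $C$-semiconcave $w$, built from $n$ components with $-MI\le\nabla^2\phi_i\le CI$, such that
\begin{equation}\label{eq:intro}
\sup_\Omega|w-v|\le K\,\frac{L^2}{M}\,n^{-2/d},\qquad
\norm{\nabla w-\nabla v}_{L^p(\Omega)}\le K_d\,L\,V^{1/p}\,n^{-\gamma(p)} .
\end{equation}
The first estimate holds for all $n$ and all convex $\Omega$, including $\R^d$, with an absolute constant $K$. The second holds for bounded $\Omega$ and all $p\in[1,\infty)$ simultaneously, as soon as $n\ge (M/C)^{\alpha_d}$ for an exponent $\alpha_d$ depending only on $d$. Theorem \ref{theo:lower} gives matching lower bounds whenever $\Omega$ contains a ball of radius $L/M$.

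The case $M=C$ corresponds to the representation theorem \cite[Theorem 2.1]{KV}, and here there is no restriction on $n$. If $\Omega$ contains a ball of radius $L/C$, the averaged $L^p$ error of the gradient is then of order $Ln^{-\gamma(p)}$, however large $C$ and $\Omega$ are.

The published rates that we know concern two extreme cases. For a single component, the regularization of Lasry and Lions \cite{LL} has uniform error of order $L^2/M$. At the other extreme all components are paraboloids with Hessian $CI$, which amounts to approximating the convex function $\frac C2|\cdot|^2-v$ by a maximum of affine functions. The theorems of Dudley \cite{Du} and Bronshtein and Ivanov \cite{BI} then give a uniform error of order $(L+CR)R\,n^{-2/d}$ with $R=\diam\Omega$. See \cite{BGS} for a functional version and \cite{AFM} for refinements. Gaubert, McEneaney and Qu \cite{GMQ} found the exact asymptotics for $C^2$ targets. Their formula shows that paraboloids incur an error of order $C(|\Omega|/n)^{2/d}$ even for $v=0$, so they cannot achieve \eqref{eq:intro}.

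For gradients, stability estimates such as those in \cite{CCM} and \cite[Proposition 4.1]{KV} turn the uniform bound into the rate $n^{-1/d}$ for $p\le2$ and $n^{-2/(dp)}$ for $p>2$. Park and Kim \cite{PK} recently proved the sharp rate $n^{-1/d}$ in $W^{1,p}$ for max-affine approximation and its quadratic lift. Their targets are of class $C^{1,1}$, which excludes gradient discontinuities.

Our proof places many supporting paraboloids of $v$ into one smooth component. The formula that does this is a double envelope of Lasry--Lions type. The pairwise condition under which it works is in the spirit of the interpolation conditions for smooth convex functions in \cite{THG,ALM}. The gradient error is estimated line by line through approximate subdifferentials, and related estimates on the near-singular set of a convex function appear in \cite{CDM}. The factor $M^{-d/p}$ comes from a dichotomy in the space of slopes: in each cube, either two subcubes can share their components, or one subcube is attained only on a small part of $\R^d$.

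Section \ref{sec:comp} constructs the components. Section \ref{sec:cubes} contains the dichotomy and a random choice of slopes based on it. The main theorem is proved in Section \ref{sec:approx}, and Section \ref{sec:example} presents the example showing optimality. Section \ref{sec:concl} lists what remains open.

We write $B_r$ for the open ball of radius $r$ about the origin. The symbol $|\cdot|$ denotes the Euclidean norm, the operator norm, or Lebesgue measure. For a convex function $u$, its subdifferential is $\partial u$ and its Legendre transform is $u^*$; we use their standard properties from \cite{Ro}. A function is \emph{$1$-smooth} if its gradient is $1$-Lipschitz. Throughout, $d\ge2$, $L,C>0$, and $p_*=2d/(d-1)$. The positive constants $K,c$ are absolute, while $K_d,c_d$ depend only on $d$. They may change from line to line.

\section{Components with bounded curvature}\label{sec:comp}

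We first isolate the properties of the smoothed minimum that will be needed.

\begin{defi}
A \emph{regularized minimum with defect $\sigma\ge0$} is a concave function $\psi:\R^n\to\R$ which is nondecreasing in each variable and satisfies
\[
\psi(y_1+t,\dots,y_n+t)=\psi(y)+t,\qquad |\psi(y)-\min_i y_i|\le\sigma\qquad(y\in\R^n,\ t\in\R).
\]
\end{defi}

The minimum itself has defect $0$. The function $\psi_{n,\varepsilon}$ of \cite{KV} is given by $\psi_{1,\varepsilon}=y_1$ and $\psi_{i+1,\varepsilon}=y_{i+1}-g_\varepsilon(y_{i+1}-\psi_{i,\varepsilon})$. Here $g_\varepsilon\in C^{1,1}(\R)$ is convex, $0\le g_\varepsilon'\le1$, and $|g_\varepsilon-(\cdot)_+|\le\varepsilon$. It is a $C^1$ regularized minimum with defect $(n-1)\varepsilon$ \cite[Proposition 2.2]{KV}. If all $\phi_i$ are $C$-semiconcave, then so is $\psi(\phi_1,\dots,\phi_n)$, because a concave nondecreasing function of concave functions is concave.

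The next lemma lets us work on $\R^d$. It is the usual extension by supporting paraboloids, truncated so that the Lipschitz constant does not depend on $\Omega$.

\begin{lemma}\label{lem:ext}
Let $v$ be $L$-Lipschitz and $C$-semiconcave on an open convex set $\Omega$. Then $v$ has a $7L$-Lipschitz, $C$-semiconcave extension $\tilde v$ to $\R^d$. If $v$ is $(1-\theta)C$-semiconcave for some $\theta\in(0,1]$, this extension satisfies
\begin{equation}\label{eq:ext}
\tilde v(y)\ge v(x)-L|x-y|-\frac{3C}{2\theta}|x-y|^2\qquad(x\in\Omega,\ y\in\R^d).
\end{equation}
\end{lemma}

\begin{proof}
We allow $\theta=0$ until the last step. Let $\chi(r)=Cr^2/2$ for $r\le 6L/C$ and $\chi(r)=6Lr-18L^2/C$ otherwise. For $z\in\Omega$ choose a supergradient $g_z$ of $v$ at $z$. Then $|g_z|\le L$, and
\[
H_z(x)=v(z)+g_z\cdot(x-z)+\chi(|x-z|)
\]
is convex, $C$-semiconcave and $7L$-Lipschitz. For $x\in\Omega$ and $r=\min\{|x-z|,6L/C\}$ we have
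\[
|\nabla H_z(x)|\le L+Cr,\qquad H_z(x)-v(x)\ge\theta Cr^2/6 .
\]
If $|x-z|\le6L/C$, the second inequality follows from semiconcavity. Otherwise $\chi(|x-z|)\ge3L|x-z|$, so that $H_z(x)-v(x)\ge L|x-z|\ge Cr^2/6$. Hence $\tilde v=\inf_zH_z$ is an extension with the stated constants. By convexity,
\[
H_z(y)\ge v(x)+\theta Cr^2/6-(L+Cr)|x-y|,
\]
and minimizing over $r$ gives \eqref{eq:ext}.
\end{proof}

From here until Theorem \ref{theo:main} we use the normalization
\begin{equation}\label{eq:norm}
v:\R^d\to\R\text{ is $1$-Lipschitz and $C$-semiconcave},\qquad 0<C\le\tfrac12 .
\end{equation}
The function $u=\frac C2|\cdot|^2-v$ is convex and superlinear. We shall approximate it from below by a maximum of convex $1$-smooth functions. Set
\[
D(x,q)=u(x)+u^*(q)-x\cdot q=\sup_y\{u(x)+q\cdot(y-x)-u(y)\}\ge0 .
\]
This function is finite and convex in $q$, and it vanishes exactly when $q\in\partial u(x)$. Inserting $|v(y)-v(x)|\le|y-x|$ in the supremum gives
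\begin{equation}\label{eq:D}
(|q-Cx|-1)_+^2\le\frac{(|q-Cx|-1)_+^2}{2C}\le D(x,q)\le\frac{(|q-Cx|+1)^2}{2C}.
\end{equation}
Each component will be associated with a set of slopes, which we call its \emph{anchors}.

\begin{defi}\label{def:adm}
Let $\beta\ge2$. Two points $a,a'\in\R^d$ are \emph{$\beta$-compatible} if
\[
D(x,q)+\beta|q-a|^2+D(x,q')+\beta|q'-a'|^2\ge4|a-a'|^2\qquad\text{for all }x,q,q'\in\R^d.
\]
A nonempty set $A\subset\R^d$ is \emph{$\beta$-admissible} if it is a union of finite sets, called clusters, such that each cluster has diameter at most $1$ and consists of pairwise $\beta$-compatible points, and distinct clusters are at distance at least $50$.
\end{defi}

\begin{prop}\label{prop:merge}
For every $\beta$-admissible set $A$ there is a convex $1$-smooth function $f_A$ with
\begin{equation}\label{eq:merge}
u(x)-D(x,q)-\beta|q-a|^2\le f_A(x)\le u(x)\qquad(x,q\in\R^d,\ a\in A).
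\end{equation}
\end{prop}

\begin{proof}
We claim that for each $x$ there is $q_0\in\R^d$ such that
\begin{equation}\label{eq:claim}
D(x,q)+\beta|q-a|^2\ge\tfrac12|q-q_0|^2\qquad(q\in\R^d,\ a\in A).
\end{equation}

Suppose first that $\dist(Cx,A)>6$. Take $q_0=Cx$ and let $r=|q-q_0|$. If $r\ge4$, then $D(x,q)\ge(r-1)^2\ge r^2/2$ by \eqref{eq:D}. If $r<4$, then $\beta|q-a|^2\ge8\ge r^2/2$.

Otherwise some cluster $A_0$ lies within distance $7$ of $Cx$. Let $q_0$ minimize
\[
\Phi(a)=\inf_q\{D(x,q)+\beta|q-a|^2\}
\]
over $a\in A_0$. For $a\in A_0$, compatibility gives $\Phi(a)\ge\frac12(\Phi(a)+\Phi(q_0))\ge2|a-q_0|^2$. Therefore
\[
D(x,q)+\beta|q-a|^2\ge\max\{2|a-q_0|^2,\,2|q-a|^2\}\ge\tfrac12|q-q_0|^2 .
\]
For $a\notin A_0$ let again $r=|q-q_0|$. If $r\ge28$, then $D(x,q)\ge(r-8)^2\ge r^2/2$. If $r<28$, then $|q-a|\ge22$ and $\beta|q-a|^2\ge r^2/2$. This proves \eqref{eq:claim}.

Now define
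\[
G(z)=\sup_{q\in\R^d,\,a\in A}\big\{q\cdot z-u^*(q)-\beta|q-a|^2+\tfrac12|q|^2\big\},\qquad
f_A(x)=\inf_z\big\{G(z)+\tfrac12|x-z|^2\big\}.
\]
Keeping one pair $(q,a)$ in the supremum and minimizing over $z$ gives the lower bound in \eqref{eq:merge}. The choice $z=x-q_0$ and \eqref{eq:claim} give
\[
f_A(x)\le u(x)+\sup_{q,a}\big\{\tfrac12|q-q_0|^2-D(x,q)-\beta|q-a|^2\big\}\le u(x).
\]
In particular, the lower semicontinuous convex function $G$ is proper. Its Moreau envelope $f_A$ is therefore convex and $1$-smooth \cite{Mo}.
\end{proof}

Clusters consisting of a single point already yield the uniform estimate.

\begin{cor}\label{cor:net}
There is an absolute constant $K_0$ such that, for every $n\ge1$, one can find at most $\lceil n/2\rceil$ convex $1$-smooth functions $f_i$ with $0\le u-\max_if_i\le K_0n^{-2/d}$ on $\R^d$.
\end{cor}

\begin{proof}
Let $n'=\lceil n/2\rceil$ and $h=200\,(n')^{-1/d}$, and let $Z$ be a maximal $h$-separated subset of $\R^d$. If $(n')^{1/d}<2$, then $Z$ is $50$-separated. Otherwise, by comparison of volumes, a ball of radius $50$ contains at most $(100/h+1)^d\le n'$ points of $Z$. In either case, greedy coloring splits $Z$ into at most $n'$ sets which are $50$-separated, hence $2$-admissible. Apply \eqref{eq:merge} with $q\in\partial u(x)$ and a point $a\in Z$ with $|q-a|\le h$. The error is at most $2h^2$.
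\end{proof}

\section{Flat cubes and random anchors}\label{sec:cubes}

For the gradient estimate we need many more anchors than Corollary \ref{cor:net} provides. We show that they can be added, without extra components, everywhere except in cubes of slopes which $\partial u$ attains only on a small set. Fix
\[
\kappa=\frac1{32\sqrt d},\qquad \beta=\frac{16}{\kappa^2},\qquad b=64d+1 .
\]
In this section cubes are closed and parallel to the axes. The \emph{children} of a cube are the $b^d$ congruent cubes into which it divides. Two cubes are \emph{compatible} if each point of one is $\beta$-compatible with each point of the other. For a cube $Q$ set
\[
X_Q=\{x\in\R^d:\partial u(x)\cap Q\ne\emptyset\}.
\]
We call $Q$ \emph{flat} if $\diam X_Q\le128\sqrt d\,b\,\side(Q)$.

\begin{lemma}\label{lem:dich}
Every cube has two distinct compatible children or a flat child.
\end{lemma}

\begin{proof}
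Let the cube have center $z$ and side $h$, and suppose that no two distinct children are compatible. For $k=1,\dots,d$ consider children containing $z+\frac h4e_k$ and $z-\frac h4e_k$. Their points are at distance at most $h$ from each other. Since they are not compatible, there are points $a_k^\pm$ in them, and $x_k,q_k^\pm\in\R^d$, with $D(x_k,q_k^\pm)+\beta|q_k^\pm-a_k^\pm|^2\le4h^2$. Thus
\[
D(x_k,q_k^\pm)\le4h^2,\qquad
\big|q_k^\pm-(z\pm\tfrac h4e_k)\big|\le\Big(\frac2{\sqrt\beta}+\frac{\sqrt d}{b}\Big)h\le\kappa h .
\]
Let $X$ be the set of $y$ for which $D(y,q)\le4h^2$ for some $q$ with $|q-z|\le\kappa h$. It is bounded by \eqref{eq:D}. It contains each $x_k$, as one sees by taking $q=\frac12(q_k^++q_k^-)$. For $y\in X$ and a corresponding $q$,
\[
(y-x_k)\cdot(q_k^\pm-q)=D(y,q)+D(x_k,q_k^\pm)-D(y,q_k^\pm)-D(x_k,q)\le8h^2 .
\]
The vector $q_k^\pm-q$ is within $2\kappa h$ of $\pm\frac h4e_k$. Hence $|(y-x_k)\cdot e_k|\le32h+8\kappa\diam X$ for all $y\in X$ and all $k$. It follows that
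\[
\diam X\le\sqrt d\,(64h+16\kappa\diam X)=64\sqrt d\,h+\tfrac12\diam X,
\]
so $\diam X\le128\sqrt d\,h$. The central child $Q$ lies within distance $\kappa h$ of $z$. Therefore $X_Q\subset X$, and $Q$ is flat.
\end{proof}

\begin{prop}\label{prop:color}
Subdivide a cube $j$ times, and call the resulting $b^{dj}$ cubes its leaves. Among the cubes of the subdivision there is a family of flat cubes with disjoint interiors such that the leaves not contained in them can be colored with $(b^d-1)^j$ colors, distinct leaves of the same color being compatible.
\end{prop}

\begin{proof}
For $j=0$ one color suffices. For $j\ge1$, apply the statement for $j-1$ to each child, with a separate palette for each. If a child is flat, put the whole child into the family and drop its palette. Otherwise two children are compatible by Lemma \ref{lem:dich}. They can share one palette, since compatibility passes to subcubes. In both cases $b^d-1$ palettes suffice.
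\end{proof}

Now let $\Omega$ be bounded, open and convex, and put $V_1=|C\Omega+B_1|$. Note that
\begin{equation}\label{eq:V1}
C^d|\Omega+B_1|\le V_1 .
\end{equation}
Let $j$ be the least integer with $J:=(1-b^{-d})^{-j}\ge C^{-d^2}$, and let $\ell=b^{-j}/\sqrt d$. Then
\begin{equation}\label{eq:J}
C^{-d^2}\le J\le2C^{-d^2},\qquad \ell\ge c_d\,C^{K_d}.
\end{equation}
We assume, with a sufficiently large constant $K_d$, that
\begin{equation}\label{eq:large}
n^{1/d}\ell\ge K_d\,C^{-3d}.
\end{equation}

Tile $\R^d$ by a grid of cubes of diameter $1$. Those which meet $C\Omega+\overline{B_2}$ are called \emph{roots}. Apply Proposition \ref{prop:color} to each root, so that the leaves have side $\ell$. Let $\mathcal F$ be the family of all flat cubes obtained, $\mathcal R$ the union of the roots, and $\mathcal H$ the union of the colored leaves. By the convexity of $\Omega$,
\begin{equation}\label{eq:flatvol}
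\sum_{Q\in\mathcal F}\side(Q)^d\le|C\Omega+B_3|\le3^dV_1 .
\end{equation}

Split the roots into $r=(\lceil50\sqrt d\rceil+1)^d$ classes so that distinct roots in one class are at distance at least $50$. We form two kinds of random anchor sets, drawing all points independently and uniformly.
\begin{itemize}
\item For each class, take $\lfloor n/(4r)\rfloor$ sets, each with one point from every root of the class.
\item For each class and each color, take $\lfloor n/(4r(b^d-1)^j)\rfloor$ sets, each with one point from every leaf of that color in every root of the class.
\end{itemize}
Empty sets are discarded. At most $n/2$ sets remain, and each is $\beta$-admissible, its clusters being its intersections with the roots of its class. Let $\mathcal A$ be their union. By \eqref{eq:large}, both integer parts above are positive. So the first kind places at least $c_dn$ points per unit volume in each root, and the second at least $c_dJn$ points per unit volume in each colored leaf. By independence, every measurable $S\subset\R^d$ satisfies
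\begin{equation}\label{eq:miss}
\mathbb P(\mathcal A\cap S=\emptyset)\le\exp\big(-c_dn|S\cap\mathcal R|-c_dJn|S\cap\mathcal H|\big).
\end{equation}

Let $f_1,\dots,f_n$ consist of the functions $f_A$ for these random sets and the functions from Corollary \ref{cor:net}, with repetitions if necessary. By \eqref{eq:merge},
\begin{equation}\label{eq:e}
0\le u(x)-\max_if_i(x)\le e(x):=\min\Big\{K_0n^{-2/d},\ \inf_{q\in\R^d,\,a\in\mathcal A}\big(D(x,q)+\beta|q-a|^2\big)\Big\}.
\end{equation}

\section{Approximation}\label{sec:approx}

We now convert \eqref{eq:e} into a bound for the gradients. The following one-dimensional inequality is proved by a Vitali selection.

\begin{lemma}\label{lem:vitali}
Let $\mu$ be a finite Borel measure on $\R$, let $\alpha,A>0$, and let $\lambda$ be a positive measurable function on a measurable set $E\subset\R$. For $t\in E$ let $I_t$ be the closed interval with center $t$ and radius $A\lambda(t)^{-\alpha}$, and suppose that $\mu(I_t)\ge\lambda(t)/4$. Then
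\[
\int_E\lambda^{1+\alpha}\,dt\le K_\alpha A\,\mu(\R),
\]
where $K_\alpha$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
The function $\lambda$ is bounded by $4\mu(\R)$. Go through the dyadic ranges of its values in decreasing order. In each range select a maximal family of intervals $I_t$ that are disjoint from each other and from all intervals selected before. Each such family is finite. Denote the selected centers by $t_i$.

Every $I_t$ meets some $I_{t_i}$ with $\lambda(t)\le2\lambda(t_i)$, and then $|t-t_i|\le(1+2^\alpha)A\lambda(t)^{-\alpha}$. Therefore
\[
\int_E\lambda^{1+\alpha}\,dt\le\sum_i\int_\R\min\Big\{2\lambda(t_i),\Big(\frac{(1+2^\alpha)A}{|t-t_i|}\Big)^{1/\alpha}\Big\}^{1+\alpha}dt=K_\alpha A\sum_i\lambda(t_i).
\]
By disjointness, the last sum is at most $4\mu(\R)$.
\end{proof}

\begin{prop}\label{prop:grad}
Assume \eqref{eq:norm} and \eqref{eq:large}, and let $\sigma_0=\frac12(4Jn)^{-2/(d-1)}$. There is a realization of $f_1,\dots,f_n$ such that every convex $W:\R^d\to\R$ with $|W-\max_if_i|\le\sigma_0$ satisfies
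\[
\norm{\nabla W-\nabla u}_{L^p(\Omega)}\le K_d\,V_1^{1/p}n^{-\gamma(p)}\qquad\text{for all }p\in[1,\infty).
\]
\end{prop}

\begin{proof}
Let $u$ and $W$ be differentiable at $x$. By \eqref{eq:e} and the convexity of $W$,
\[
u(y)\ge W(y)-\sigma_0\ge u(x)-e(x)-2\sigma_0+\nabla W(x)\cdot(y-x)\qquad(y\in\R^d).
\]
In other words,
\begin{equation}\label{eq:subgrad}
D(x,\nabla W(x))\le e(x)+2\sigma_0 .
\end{equation}
Together with \eqref{eq:D} this gives $\norm{\nabla W-\nabla u}_{L^\infty}\le K$. By interpolation between $L^1$, $L^{p_*}$ and $L^\infty$, it suffices to treat $p=1$ and $p=p_*$. For both of these $\gamma(p)=1/d$.

\emph{Step 1: restriction to lines.} Fix a coordinate $k$ and write $x=(x',t)$ with $t=x_k$. Put $u_{x'}=u(x',\cdot)$ and
\[
D_1(x,s)=u_{x'}(t)+u_{x'}^*(s)-ts,\qquad T(x,\tau)=\{s\in\R:D_1(x,s)\le\tau\},\qquad\lambda(x,\tau)=|T(x,\tau)| .
\]
The function $D_1(x,\cdot)$ is convex with minimum $0$. Hence $T(x,\tau)$ is an interval, and
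\begin{equation}\label{eq:scal}
\lambda(x,\tau)\le\lambda(x,y\tau)\le y\,\lambda(x,\tau)\qquad(y\ge1).
\end{equation}
The bounds \eqref{eq:D} also hold for $D_1$, with $|s-Ct|$ in place of $|q-Cx|$. They give $T(x,1)\subset[Ct-2,Ct+2]$ and $\lambda(x,2/C)\ge2$. Thus $C\le\lambda(x,1)\le4$.

For every $s$ there is $X(s)$ with $s\in\partial u_{x'}(X(s))$. The function $X$ is nondecreasing, and $X(s)$ is unique except for countably many $s$. By the chain rule for subdifferentials, there is $q(s)\in\partial u(x',X(s))$ whose $k$-th coordinate is $s$. It satisfies $D(x,q(s))=D_1(x,s)$.

Let $\Lambda(x')$ be the set of $k$-th coordinates of the points of $\bigcup_{t'\in\R}\partial u(x',t')$ that lie in a cube of $\mathcal F$. The set of pairs $(x',s)$ with $s\in\Lambda(x')$ is compact. A cube $Q\in\mathcal F$ contributes length at most $\side(Q)$ to $\Lambda(x')$, and only if $x'$ lies in the projection of $X_Q$. By flatness and \eqref{eq:flatvol},
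\begin{equation}\label{eq:masslow}
\int|\Lambda(x')|\,dx'\le K_dV_1 .
\end{equation}
For the interval $I(x')=\{Ct+y:(x',t)\in\Omega,\ |y|\le2\}$, Fubini's theorem gives
\begin{equation}\label{eq:masshigh}
\int|I(x')|\,dx'\le2|\Omega+B_1| .
\end{equation}

\emph{Step 2: a pointwise bound.} For $x\in\Omega$ define $\tau(x)$ as the solution of
\begin{equation}\label{eq:stop}
\tau^{(d-1)/2}\Big(n\,|T(x,\tau)\cap\Lambda(x')|+Jn\,|T(x,\tau)\setminus\Lambda(x')|\Big)=1 .
\end{equation}
The left side is continuous and strictly increasing in $\tau>0$, and it tends to $0$ as $\tau\to0$. At $\tau=1$ it is at least $nC\ge1$. So $\tau(x)$ is well defined, measurable and not random, and $2\sigma_0\le\tau(x)\le1$. Write $T(x)=T(x,\tau(x))$ and $\lambda(x)=|T(x)|$.

Let $0<\rho\le\ell$, and let $S$ be the closed $\rho$-neighborhood of $\{q:D(x,q)\le\tau(x)\}$. For $s\in T(x)$ the point $q(s)$ lies in a root, by \eqref{eq:D}. If also $s\notin\Lambda(x')$, it lies in a colored leaf. The section of $S$ at level $s$ contains the $(d-1)$-dimensional ball of radius $\rho$ about $q(s)$, and this ball meets the root, respectively the leaf, in measure at least $c_d\rho^{d-1}$. If $\mathcal A$ meets $S$, then $e(x)\le\tau(x)+\beta\rho^2$. From \eqref{eq:miss} and \eqref{eq:stop} we obtain
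\[
\mathbb P\big(e(x)>\tau(x)+\beta\rho^2\big)\le\exp\big(-c_d\,(\rho^2/\tau(x))^{(d-1)/2}\big).
\]
For $\rho>\ell$ the event is empty, since $K_0n^{-2/d}\le\beta\ell^2$ by \eqref{eq:large}. Integrating the tail, we find that $Z_k(x)=(1+e(x)/\tau(x))\,\lambda(x)$ satisfies
\begin{equation}\label{eq:moment}
\mathbb E\,Z_k(x)^p\le K_d\,\lambda(x)^p\qquad(p=1,\,p_*).
\end{equation}
By \eqref{eq:subgrad}, both $\partial_kW(x)$ and $\partial_ku(x)$ belong to $T(x,e(x)+\tau(x))$. Hence \eqref{eq:scal} gives
\begin{equation}\label{eq:Z}
|\partial_kW-\partial_ku|\le Z_k\quad\text{a.e. in }\Omega .
\end{equation}

\emph{Step 3: the integral of $\lambda^{p_*}$.} Let $E_0$ be the set of $x\in\Omega$ with $|T(x)\cap\Lambda(x')|\ge\lambda(x)/2$, and let $E_1=\Omega\setminus E_0$. Put $N_0=n$, $N_1=Jn/2$ and $\alpha=(d+1)/(d-1)$, so that $1+\alpha=p_*$. On $E_i$, equation \eqref{eq:stop} gives $N_i\lambda\tau^{(d-1)/2}\le1$, that is,
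\begin{equation}\label{eq:radius}
8\tau/\lambda\le8N_i^{-2/(d-1)}\lambda^{-\alpha}.
\end{equation}
Let $T'(x)$ be obtained from $T(x)$ by removing an interval of length $\lambda(x)/8$ at each end. The number $X(s)-t$ is a subgradient at $s$ of $D_1(x,\cdot)$, and this function takes values in $[0,\tau(x)]$ on $T(x)$. Therefore
\begin{equation}\label{eq:near}
|X(s)-t|\le8\tau(x)/\lambda(x)\qquad(s\in T'(x)).
\end{equation}
On each line, let $\mu_0$ and $\mu_1$ be the images under $X$ of Lebesgue measure on $\Lambda(x')$ and on $I(x')$, respectively. We have $T'(x)\subset I(x')$ for all $x\in\Omega$, and $|T'(x)\cap\Lambda(x')|\ge\lambda(x)/4$ for $x\in E_0$. By \eqref{eq:radius} and \eqref{eq:near}, Lemma \ref{lem:vitali} applies to the section of $E_i$, with the measure $\mu_i$ and $A=8N_i^{-2/(d-1)}$. Integrating over $x'$ and using \eqref{eq:masslow} and \eqref{eq:masshigh}, we get
\begin{equation}\label{eq:crit}
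\int_{E_0}\lambda^{p_*}\le K_d\,n^{-p_*/d}V_1,\qquad
\int_{E_1}\lambda^{p_*}\le K_d\,(Jn)^{-p_*/d}|\Omega+B_1| .
\end{equation}
By \eqref{eq:V1} and \eqref{eq:J}, $J^{-1/d}|\Omega+B_1|\le V_1$. Thus $\int_\Omega\lambda^{p_*}\le K_dn^{-p_*/d}V_1$.

\emph{Step 4: the integral of $\lambda$.} H\"older's inequality and \eqref{eq:crit} give
\[
\int_{E_1}\lambda\le K_d(Jn)^{-1/d}|\Omega+B_1|\le K_dn^{-1/d}V_1 .
\]
The set $Y=\bigcup_{Q\in\mathcal F}(X_Q+B_{\side(Q)})$ has measure at most $K_dV_1$, by flatness and \eqref{eq:flatvol}. So H\"older's inequality also gives $\int_{E_0\cap Y}\lambda\le K_dn^{-1/d}V_1$.

Finally let $x\in E_0\setminus Y$. Choose $s\in T'(x)\cap\Lambda(x')$ for which $X(s)$ is unique. Then $(x',X(s))\in X_Q$ for some $Q\in\mathcal F$, and hence $|X(s)-t|\ge\side(Q)\ge\ell$. By \eqref{eq:near} and \eqref{eq:radius}, $\lambda(x)^\alpha\le8n^{-2/(d-1)}/\ell$. With \eqref{eq:large} this yields
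\[
\lambda(x)\le8\,n^{-1/d}\,(n^{1/d}\ell)^{-(d-1)/(d+1)}\le8\,n^{-1/d}C^d .
\]
Since $C^d|\Omega|\le V_1$, we conclude that $\int_\Omega\lambda\le K_dn^{-1/d}V_1$.

By Markov's inequality, there is a realization for which $\sum_k\int_\Omega Z_k$ and $\sum_k\int_\Omega Z_k^{p_*}$ are both at most three times their expectations. The functions $Z_k$ do not depend on $W$. The assertion follows from \eqref{eq:moment}, \eqref{eq:Z} and Steps 3 and 4.
\end{proof}

We can now drop the normalization and state the main result. Recall $\gamma(p)$ and $V$ from \eqref{eq:gammaV}.

\begin{theo}\label{theo:main}
Let $\Omega\subset\R^d$ be open and convex, let $v$ be $L$-Lipschitz and $C$-semiconcave on $\Omega$, and let $M\ge C$ and $n\ge1$. There are $\phi_1,\dots,\phi_n\in C^\infty(\R^d)$ with $-MI\le\nabla^2\phi_i\le CI$ such that, for every regularized minimum $\psi$ with defect
\begin{equation}\label{eq:sigma}
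\sigma\le c_d\Big(\frac CM\Big)^{4d}\frac{L^2}{M}\,n^{-2/(d-1)},
\end{equation}
the function $w=\psi(\phi_1,\dots,\phi_n)$ is $C$-semiconcave and has the following properties.
\begin{enumerate}
\item[(a)] $\displaystyle\sup_\Omega|w-v|\le K\,L^2M^{-1}n^{-2/d}$.
\item[(b)] If $\Omega$ is bounded and $n\ge(M/C)^{\alpha_d}$, where $\alpha_d$ depends only on $d$, then
\[
\norm{\nabla w-\nabla v}_{L^p(\Omega)}\le K_d\,L\,V^{1/p}\,n^{-\gamma(p)}\qquad\text{for all }p\in[1,\infty).
\]
\item[(c)] For a.e. $x\in\Omega$ we have $|\nabla w(x)|\le KL$, and $|\nabla w(x)|\le L(1+Kn^{-1/d})$ if $\dist(x,\partial\Omega)>Ln^{-1/d}/M$. If $v$ is $(1-\theta)C$-semiconcave with $\theta\in(0,1]$, then $w$ is Lipschitz on all of $\Omega$ with constant $L(1+K\theta^{-1/2}n^{-1/d})$.
\end{enumerate}
\end{theo}

\begin{proof}
Extend $v$ by Lemma \ref{lem:ext} and put $N=C+M$. The function $y\mapsto\frac{N}{49L^2}\tilde v\big(\frac{7L}{N}y\big)$ satisfies \eqref{eq:norm} with semiconcavity constant $\hat C=C/N\ge C/(2M)$. The domain becomes $\frac{N}{7L}\Omega$, and $V_1=|C\Omega+B_{7L}|/(7L)^d$.

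If $\Omega$ is bounded and \eqref{eq:large} holds for $\hat C$, take the $f_i$ from Proposition \ref{prop:grad}. Otherwise take them from Corollary \ref{cor:net}, with repetitions. Convolve them with a smooth even probability density of small support. The results $\tilde f_i$ are convex, $1$-smooth and of class $C^\infty$, and we may assume $|\tilde f_i-f_i|\le\sigma_0/2$ on $\R^d$. Let $\phi_i$ be the function $\frac{\hat C}2|\cdot|^2-\tilde f_i$, scaled back to the original variables. Then $-MI\le\nabla^2\phi_i\le CI$, and $w$ is $C$-semiconcave on $\R^d$.

By \eqref{eq:J} and $2d^2/(d-1)\le4d$, condition \eqref{eq:sigma} makes the rescaled defect at most $\sigma_0/2$. In the rescaled variables, $W=\frac{\hat C}2|\cdot|^2-w$ is therefore convex and satisfies $|W-\max_if_i|\le\sigma_0\le n^{-2/d}$. Scaling back gives $\sup_{\R^d}|w-\tilde v|\le\eta:=KL^2M^{-1}n^{-2/d}$, which proves (a).

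For (c), let $w$ be differentiable at $x\in\Omega$ with $\nabla w(x)\ne0$, and let $y=x-t\nabla w(x)/|\nabla w(x)|$ with $t>0$. Semiconcavity gives $w(y)\le w(x)-t|\nabla w(x)|+Ct^2/2$, and so
\[
|\nabla w(x)|\le\frac{v(x)-\tilde v(y)}{t}+\frac{2\eta}{t}+\frac{Ct}{2}.
\]
The choice $t=Ln^{-1/d}/M$ proves the first two claims. The third follows from \eqref{eq:ext} with $t=\sqrt\theta\,Ln^{-1/d}/M$.

If \eqref{eq:large} holds, then (b) is Proposition \ref{prop:grad} in the original variables, because $(7L/N)^dV_1\le7^dV$. By \eqref{eq:J}, condition \eqref{eq:large} holds whenever $n\ge K_d(M/C)^{K_d}$. For $M\ge2C$ this follows from $n\ge(M/C)^{\alpha_d}$ if $\alpha_d$ is large. There remains the case $M<2C$ and $n\le K_d$. Then $|\Omega|\le2^dV$, and (b) follows from $|\nabla w|\le KL$.
\end{proof}

We return to the parametrization of \cite{KV}. A sequence of \emph{settings} consists of continuous maps $\xi_m:\Theta_m\to C^2(\overline\Omega)$ on finite-dimensional spaces. Hypothesis 4.1 of \cite{KV} requires every $\phi\in C^2(\overline\Omega)$ to be a $C^2$ limit of functions $\xi_m(\vartheta_m)$ with $\vartheta_m\in\Theta_m$. The next result sharpens \cite[Theorem 4.2]{KV}: both constants are kept exactly, and the number of components does not depend on $v$, $L$, $C$ or $\Omega$.

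\begin{cor}\label{cor:KV}
Let $\Omega$ be bounded, let $v$ be as in Theorem \ref{theo:main}, and assume this hypothesis. Let $p\in[1,\infty)$, $\delta\in(0,1)$ and
\[
n\ge K_{d,p}\,\delta^{-\max\{3d/2,\ (d-1)p/2\}},
\]
where $K_{d,p}$ depends only on $d$ and $p$. Then there are $\varepsilon>0$, $m$ and $\vartheta^1,\dots,\vartheta^n\in\Theta_m$ with $|\nabla^2\xi_m(\vartheta^i)|\le C$ such that $w=\psi_{n,\varepsilon}(\xi_m(\vartheta^1),\dots,\xi_m(\vartheta^n))$ is $L$-Lipschitz and $C$-semiconcave, and
\[
\sup_\Omega|w-v|\le\delta L\,(\diam\Omega+L/C),\qquad
\norm{\nabla w-\nabla v}_{L^p(\Omega)}\le\delta L\,|\Omega+B_{L/C}|^{1/p}.
\]
\end{cor}

\begin{proof}
Let $\theta=\delta/4$, $C'=(1-\theta)C$ and $x_0\in\Omega$. The function $v_\theta=(1-2\theta)v+2\theta v(x_0)$ is $(1-2\theta)L$-Lipschitz and $(1-\theta)C'$-semiconcave. In both norms, its distance from $v$ is at most half of the asserted bound.

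Apply Theorem \ref{theo:main} to $v_\theta$, with $C$ and $M$ both replaced by $C'$, and with $\psi=\psi_{n,\varepsilon}$ for a small $\varepsilon>0$. If $K_{d,p}$ is large, the errors in (a) and (b) are at most a quarter of the asserted bounds. Moreover $K\theta^{-1/2}n^{-1/d}\le\theta$, so the approximation is $(1-\theta)L$-Lipschitz by (c). Finally replace each $\phi_i$ by a sufficiently $C^2$-close function $\xi_m(\vartheta^i)$. The Hessians remain bounded by $C$. Since $\psi_{n,\varepsilon}$ is of class $C^1$, the approximation changes arbitrarily little in $C^1(\overline\Omega)$.
\end{proof}

\begin{rem}
Some lower bound on $n$ is necessary in Theorem \ref{theo:main}(b). Take $n=1$ and $v=-L|x_1|$ on $(-1,1)^d$, with $M\ge L$. On each segment $|x_1|\le L/(2M)$ the derivative $\partial_1\phi_1$ varies by at most $L$. It therefore differs from $\partial_1v$ by at least $L/2$ on one half of the segment. Thus the $p$-th power of the error is at least of order $M^{-1}$ as $M\to\infty$, whereas $V$ is of order $M^{-d}$.
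\end{rem}

\section{Example}\label{sec:example}

We exhibit one function for which the estimates (a) and (b) are attained, up to constants, for all $n$ and $p$. In this section $M\ge C$, and $\Omega$ is an open convex set containing a ball $x_0+B_{L/M}$.

\subsection{An extremal function}

Define $\omega(r)=0$ for $r<1$ and $\omega(r)=\min\{r,3\}$ for $r\ge1$. With $\rho_0=L/(48M)$, set
\[
P(x)=\int_{|x|}^\infty\min\Big\{\frac L3\,\omega(r/\rho_0),\ (2L-Cr)_+\Big\}\,dr .
\]
This function is $L$-Lipschitz and vanishes outside $B_{2L/C}$. It is concave in $B_{L/C}$. Outside $\overline{B_{3\rho_0}}$ it is of class $C^{1,1}$ with $\nabla^2P\le CI$. Let $\{z_\nu\}$ be a maximal $4L/C$-separated subset of $\frac12(x_0+\Omega)$. Then
\[
v_*(x)=\sum_\nu P(x-z_\nu)
\]
is $L$-Lipschitz and $C$-semiconcave. The balls $z_\nu+B_{3\rho_0}$ are disjoint and contained in $\Omega$, and
\begin{equation}\label{eq:U}
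v_*(z_\nu+\rho_0y)=v_*(z_\nu)-\frac{L\rho_0}{3}U(y),\qquad U(y)=\tfrac12(|y|^2-1)_+,\qquad y\in B_3 .
\end{equation}
The balls of radius $9L/C$ about the points $2z_\nu-x_0$ cover $\Omega+B_{L/C}$. For bounded $\Omega$ this gives
\begin{equation}\label{eq:count}
\#\{z_\nu\}\,\rho_0^d\ge c_dV .
\end{equation}

\subsection{Lower bounds}

We call $g$ \emph{$\frac14$-convex} if $g-\frac18|\cdot|^2$ is convex. The first part of the next lemma is a quantization argument, of the kind used for max-affine functions in \cite{PK}.

\begin{lemma}\label{lem:low}
Let $g$ be the minimum of at most $n$ $\frac14$-convex functions $g_i$ on an open cube $Q\subset\R^k$. Then $\int_Q|\nabla g|\ge c'n^{-1/k}$. If, in addition, the derivative of $g$ along each coordinate line has total variation at most $K'$, then $\int_Q|g|\ge c''n^{-2/k}$. Here $c'>0$ depends only on $Q$, and $c''>0$ only on $Q$ and $K'$.
\end{lemma}

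\begin{proof}
Almost everywhere, $\nabla g$ equals one of the $\nabla g_i$. By strong monotonicity, $\{|\nabla g_i|\le r\}$ has diameter at most $8r$. Hence $|\{|\nabla g|\le r\}|\le|Q|/2$ when $r$ is a small multiple of $n^{-1/k}$. This proves the first claim.

Let $f$ be Lipschitz on an interval of length $h$, and let $o$ be the essential oscillation of $f'$. If $\norm{f'}_\infty>o$, then $f'$ has constant sign and $\int|f|\ge(\norm{f'}_\infty-o)h^2/4$. In all cases $\int|f'|\le ho+4h^{-1}\int|f|$. Divide the coordinate lines in $Q$ into intervals of equal length $h$ and sum. This gives
\[
\int_Q|\nabla g|\le K''\Big(h+h^{-1}\int_Q|g|\Big),
\]
with $K''$ depending only on $Q$ and $K'$. Taking $h$ comparable to a small multiple of $n^{-1/k}$ proves the second claim.
\end{proof}

\begin{theo}\label{theo:lower}
Let $n\ge1$, let $\phi_1,\dots,\phi_n\in C^2(\Omega)$ satisfy $|\nabla^2\phi_i|\le M$, and let $\psi$ be a regularized minimum with defect $\sigma\le c_dL^2M^{-1}n^{-2/(d-1)}$. Then $w=\psi(\phi_1,\dots,\phi_n)$ satisfies
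\[
\sup_\Omega|w-v_*|\ge c\,L^2M^{-1}n^{-2/d}.
\]
If $\Omega$ is bounded, then also
\[
\norm{\nabla w-\nabla v_*}_{L^p(\Omega)}\ge c_d\,L\,V^{1/p}n^{-\gamma(p)}\qquad\text{for all }p\in[1,\infty).
\]
\end{theo}

\begin{proof}
Fix $\nu$ and rescale as in \eqref{eq:U}, so that $v_*$ becomes $U$. The components become functions $f_i$ on $B_3$ with $|\nabla^2f_i|\le\frac1{16}$, and $w$ becomes a function $W$ for which $W+\frac1{32}|\cdot|^2$ is convex. With $W_0=\max_if_i$ we have $|W-W_0|\le\sigma':=144M\sigma/L^2$.

\emph{Step 1: the uniform error.} Suppose that $|U-W_0|\le\eta$ on the ball $2e_1+B_1$. There $U-f_i\ge-\eta$ and $\nabla^2(U-f_i)\ge\frac{15}{16}I$. By the midpoint inequality, the part of the ball where $U-f_i\le\eta$ has diameter at most $\sqrt{18\eta}$. These $n$ parts cover the ball, so $\eta\ge n^{-2/d}/18$. For small $c_d$ we have $\sigma'\le n^{-2/d}/36$, and the first assertion follows.

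\emph{Step 2: the smooth part.} Apply Lemma \ref{lem:low} to $U-W_0$ on a fixed cube in $\{1<|y|<5/2\}$. This gives
\begin{equation}\label{eq:low1}
\norm{\nabla W_0-\nabla U}_{L^1(B_{5/2})}\ge c_dn^{-1/d}.
\end{equation}

\emph{Step 3: the gradient jump.} Let $Q'\subset\R^{d-1}$ be the open cube centered at $0$ with diameter $\frac1{10}$, and let $Z=Q'\times(1-\frac1{20},1+\frac1{20})$. In $Z$ the unit sphere is the graph $\Gamma(y')=(y',\zeta(y'))$, where $\zeta(y')=\sqrt{1-|y'|^2}$. Call $y\in Z$ \emph{good} if $|y|\ne1$, $W_0$ is differentiable at $y$, and $|\nabla W_0(y)-\nabla U(y)|\le\frac1{10}$. Let $\mathcal B$ be the set of the other points of $Z$. We claim that
\begin{equation}\label{eq:low2}
|\mathcal B|\ge c_dn^{-2/(d-1)} .
\end{equation}
We may assume that there are good points on both sides of the sphere. Set
\[
I_0=\{i:|\nabla f_i|\le\tfrac14\text{ on }Z\},\qquad I_1=\{i:|\nabla f_i-e_d|\le\tfrac14\text{ on }Z\}.
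\]
At a good point, every $f_i$ attaining the maximum has gradient $\nabla W_0$. Since $|y-e_d|\le\frac1{10}$ on $Z$ and $|\nabla^2f_i|\le\frac1{16}$, its index lies in $I_0$ if the point is inside the sphere, and in $I_1$ if it is outside. Hence
\[
H=\max_{i\in I_0}f_i-\max_{i\in I_1}f_i
\]
is nonnegative at inner good points and nonpositive at outer good points. It is $\frac32$-Lipschitz, so $|H|\le\frac3{10}$ on $Z$.

Put $g=H\circ\Gamma$. If $g(y')>0$, the vertical segment of length $g(y')/12$ above $\Gamma(y')$ lies in $Z$ and $H>0$ on it, so it is contained in $\mathcal B$. If $g(y')<0$, the same holds for the segment of length $|g(y')|/12$ below $\Gamma(y')$. Thus $|\mathcal B|\ge\frac1{12}\int_{Q'}|g|$.

For $i\in I_0$ and $i'\in I_1$ we have $\partial_d(f_i-f_{i'})\le-\frac12$ on $Z$. Moreover $\nabla^2\zeta\le-I$ and $|\nabla\Gamma|^2\le2$. Therefore
\[
\nabla^2\big((f_i-f_{i'})\circ\Gamma\big)=\nabla\Gamma^{\top}\,\nabla^2(f_i-f_{i'})\,\nabla\Gamma+\partial_d(f_i-f_{i'})\,\nabla^2\zeta\ge-\tfrac14I+\tfrac12I .
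\]
So $g=\min_{i'\in I_1}\max_{i\in I_0}(f_i-f_{i'})\circ\Gamma$ is a minimum of at most $n$ $\frac14$-convex functions. The first and second derivatives of $f_i\circ\Gamma$ are uniformly bounded for $i\in I_0\cup I_1$. Hence $g$ is a difference of two convex functions with uniformly bounded Lipschitz constants. The second part of Lemma \ref{lem:low} now proves \eqref{eq:low2}.

\emph{Step 4: passage from $W_0$ to $W$.} We show that
\begin{equation}\label{eq:low3}
\norm{\nabla W-\nabla U}_{L^p(B_3)}\ge c_dn^{-\gamma(p)} .
\end{equation}
We may assume that $\norm{\nabla W-\nabla U}_{L^1(B_3)}\le1$. Poincar\'e's inequality and the interior estimates for convex functions bound the oscillation of $W$ on $B_{11/4}$, and hence that of $W_0$. Both functions are semiconvex, so both are $K_d$-Lipschitz on $B_{5/2}$. Along each chord of this ball, the derivative of $W-W_0$ is then bounded by $K_d$ in supremum and in total variation. Integration by parts along coordinate lines gives
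\[
\norm{\nabla W-\nabla W_0}_{L^2(B_{5/2})}^2\le K_d\sigma' .
\]
Suppose the constant in the bound for $\sigma$ is small enough. Then \eqref{eq:low1} holds for $W$ with a smaller constant. By \eqref{eq:low2} and Chebyshev's inequality, $|\nabla W-\nabla U|\ge\frac1{20}$ on a set of measure at least $c_dn^{-2/(d-1)}$. These two facts give \eqref{eq:low3} for $p\le p_*$ and for $p\ge p_*$, respectively.

Finally, raise \eqref{eq:low3} to the power $p$, scale back, sum over $\nu$, and use \eqref{eq:count}.
\end{proof}

\section{Conclusions}\label{sec:concl}

On a convex domain containing a ball of radius $L/M$, the worst-case uniform error of a minimum of $n$ components with Hessians bounded by $M\ge C$ has the order $L^2M^{-1}n^{-2/d}$, with absolute constants. For bounded domains and $n\ge(M/C)^{\alpha_d}$, the worst-case $L^p$ error of the gradient has the order $LV^{1/p}n^{-\gamma(p)}$. One $C$-semiconcave approximation attains all these rates at once, and they persist under the smoothing of \cite{KV} for an explicit range of $\varepsilon$.

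Several questions are not settled here. We have not determined the optimal gradient error for $n<(M/C)^{\alpha_d}$, and the lower bounds do not cover large smoothing parameters. The exponent $3d/2$ in Corollary \ref{cor:KV} arises from keeping the exact Lipschitz constant up to the boundary, and we do not know whether it can be lowered to $d$. Finally, our estimates control the number and the curvature of the components, but not the dimension of $\Theta_m$, which depends on the chosen settings.

\end{document}
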